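# Saddle Avoidance by the Direct Multisearch Filter Method with Coordinate Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

DMS-FILTER-IR is a derivative-free method for constrained multiobjective optimization that keeps a list of points, nondominated for the objectives and the constraint violation. Its theory gives first-order criticality under dense poll directions, while its best numerical results use the coordinate directions. In this work, we ask whether, with these directions, the list can settle on saddle points. The answer is arithmetic. For analytic data, a regular saddle can retain the front only if two linearly independent integer vectors belong to the kernel of the Jacobian of the objectives at all nearby critical points. The number two is sharp. For twice continuously differentiable data and almost every linear perturbation of the objectives, the values of strict local efficient points are dense in the limit front, for every starting point, rule for selecting poll centers, and search step on the mesh. This last result has no single-objective counterpart.

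## 1 Introduction

Methods for multiobjective derivative-free optimization aim at efficient points, but their analysis usually stops at Pareto criticality. For nonconvex problems the difference matters. A whole computed front can consist of critical points at which all the objectives can still be decreased simultaneously.

Direct Multisearch (DMS) [6] approximates the front by polling around a list of nondominated points. General constraints have been treated by exact penalization [14], by a progressive barrier [3], and, in the DMS-FILTER-IR method of Silva and Custódio [18], by a filter with an inexact restoration step. These analyses, like the recent account in [7], obtain first-order criticality from asymptotically dense poll directions. For smooth unconstrained problems, the complexity bounds of [5, 13] assume that the poll set contains a good common descent direction. A fixed positive spanning set does not ensure either condition. Nevertheless, the experiments in [18] favor the coordinate directions over dense ones.

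Single-objective theory suggests that little should be expected from a fixed set of directions. The filter pattern search of Audet and Dennis [2] is not guaranteed to reach a KKT point, a property that has been recovered with approximate gradients [8] or with penalty parameters (see, e.g., [4]). Even without constraints, Abramson [1] showed that pattern search can converge to a saddle point. Second-order guarantees have been obtained from dense directions [10, 20] or by polling along eigenvectors of an approximate Hessian [11]. We know of no such guarantee for multiobjective direct search.

In this work, we ask when the list of DMS-FILTER-IR, polled only along the coordinate directions, can be trapped by saddle points. We consider globalization by integer lattices and establish three results.

- For analytic data, a trap at a regular saddle requires two independent integer relations among the columns of the Jacobian of the objectives, valid at all nearby critical points (Theorem 3.10).
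- For almost every linear perturbation of $C^2$ objectives, the limit front lies in the closure of the set of values of strict local efficient points (Theorem 3.13). The exceptional set does not depend on the run, so the algorithm may even start at a saddle.
- Two integer relations do produce a trap. If the mesh is replaced by sufficient decrease, a search step can produce a trap with no relation at all (Section 4).

The mechanism is a separation of scales. Near a critical point, a poll step of length $\delta$ moves the objective vector by order $\delta$ along the front, but only by order $\delta^2$ across it. Nearby mesh points therefore cannot dominate each other, unless their displacements along the front coincide, which is an integer relation. Without such relations the list accepts all of them and spreads until it meets a direction of negative curvature.

That extra objectives may remove local optima is known in heuristic search as multiobjectivization [12], and our final lists are analogues of the Pareto local optimum sets of [17]. We also use three classical tools: the step size as a measure of distance to a stationary point [9], the derivation of optimality conditions by penalization [15], and generic nondegeneracy [19]. The new ingredient is the lattice argument of Section 3.2.

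Section 2 states the algorithm and Section 3 contains its analysis. Section 4 gives the examples, and Section 5 discusses the scope of the results.

## 2 The inexact restoration DMS filter algorithm on a mesh

For $m\ge2$, consider the problem
$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,p,\tag{1}$$
with feasible region $\Upsilon$, where $X\subset\mathbb R^n$ is a compact box with nonempty interior. We write all the constraints as $g_i\le0$, with $g_i=c_i$ for $i\le p$ and the bounds listed afterwards. The active set is $\mathcal A(x)$, the set of variables strictly between their bounds is $I(x)$, and $J(x)$ is the Jacobian of $F$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

The following assumption is in force throughout.

**Assumption 2.1.** The functions $f_i$ and $c_i$ are $C^2$ on a neighborhood of $X$. The set $\Upsilon$ is nonempty and, at each $x\in\Upsilon$, the vectors $\nabla g_i(x)$, $i\in\mathcal A(x)$, are linearly independent.

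**Definition 2.2.** A point $\bar x\in\Upsilon$ is a *strict local efficient point* if it has a neighborhood in which no other feasible point $x$ satisfies $F(x)\le F(\bar x)$.

As in [18], fix $h_{\max}>0$ and set
$$h(x)=\sum_{i=1}^p\max\{0,c_i(x)\}^2,\qquad \bar F=(F,h),\qquad \bar X=\{x\in X: h(x)\le h_{\max}\}.$$
A point $z$ dominates $y$ if $\bar F(z)\le\bar F(y)$ and $\bar F(z)\neq\bar F(y)$. To *offer* a finite set to the list means to add its points in $\bar X$, with the current step size, and then delete all dominated points. Among points with equal values only one is kept, with priority to an old one.

Let $D=\{\pm e_1,\dots,\pm e_n\}$, and fix $\xi:(0,1]\to(0,1)$ with $\xi(t)\to0$ as $t\downarrow0$. Since restoration is inexact, feasibility is declared up to a tolerance $\eta(\delta)>0$, which depends on the final step size $\delta$. We only require $\eta(\delta)\to0$ and $\delta\log\eta(\delta)\to0$ as $\delta\downarrow0$. Any positive power of $\delta$ qualifies.

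> **Algorithm 1: DMS-FILTER-IR with coordinate directions**
>
> **Initialization.** Choose $x_0\in\bar X$ and $\delta\in\{1,\frac12,\frac14,\dots\}$. Start with the list $\{(x_0;1)\}$.
>
> **While** some step size in the list is at least $\delta$, perform the following steps, ending the iteration as soon as the list gains a point.
>
> 1. **Selection.** Choose any pair $(x_k;\alpha_k)$ in the list with $\alpha_k\ge\delta$. Let $M_k$ be the union of the sets $x+\alpha_k\mathbb Z^n$ over the points $x$ evaluated so far.
> 2. **Search step.** Offer any finite, possibly empty, subset of $M_k$.
> 3. **Inexact restoration step.** If $h(x_k)>0$, offer a point nearest to $x_k$ in $\{y\in X\cap M_k: h(y)\le\xi(\alpha_k)h(x_k)\}$, provided that this set is nonempty.
> 4. **Poll step.** Offer $\{x_k+\alpha_kd: d\in D\}$.
> 5. **Step size update.** Halve the step size of $x_k$.
>
> **Return** the set $L$ of points in the list and the output $P=\{x\in L: h(x)\le\eta(\delta)\}$.

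This is the integer lattice version of the method in [18], with the poll directions, the step size update, and the minimum step size test used in its experiments.

**Proposition 2.3.** *Algorithm 1 terminates, with $L\subset\bar X\cap(x_0+\delta\mathbb Z^n)$. Every $x\in L$ was selected with step size $\delta$ at an iteration that reached Step 5. For every $y\in\bar X$ offered at that iteration,*
$$\exists z\in L:\quad \bar F(z)\le\bar F(y).\tag{2}$$

*Proof.* All list points belong to the finite set $\bar X\cap(x_0+\delta\mathbb Z^n)$. A point leaves the list only when it is dominated, so it never returns. Hence the list gains points finitely often, and each step size is halved finitely often. A step size can only fall below $\delta$ at Step 5. At that iteration, (2) holds for the current list, and it persists by transitivity. ∎

## 3 Convergence analysis

We study limits of whole lists, rather than refining subsequences. Section 3.1 gives the first-order properties of these limits, Section 3.2 analyzes a list at the scale of the mesh, and Section 3.3 derives the results for Problem (1).

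### 3.1 Limit fronts and stationarity

Consider runs of Algorithm 1 with final step sizes $\delta_j\to0$, final lists $L_j$, and outputs $P_j$. The starting points, selection rules, and search steps may change with $j$. Since $\bar X$ is compact, a subsequence of $\{L_j\}$ converges in the Hausdorff distance.

**Definition 3.1.** If $L_j$ converges in the Hausdorff distance to a compact set $\mathcal L$, then $\mathcal L$ is a *limit list*. Its *limit front* $\mathcal F$ is the set of minimal elements of $F(\mathcal L\cap\Upsilon)$.

The restoration step ensures that $\mathcal F$ describes what the algorithm returns.

**Proposition 3.2.** *The front $\mathcal F$ is nonempty. Each of its points is the limit of a sequence $F(x_j)$, with $x_j\in P_j$ for large $j$. Conversely, every limit point $y'$ of a sequence $F(x_j)$ with $x_j\in P_j$ satisfies $y'\ge y$ for some $y\in\mathcal F$.*

*Proof.* We first show that there is $K$ such that, for small $\delta$, every translate $M$ of $\delta\mathbb Z^n$ satisfies
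$$\operatorname{dist}(x,\Upsilon\cap M)\le K\big(\sqrt{h(x)}+\delta\big),\qquad x\in X.\tag{3}$$
Given $\hat x\in\Upsilon$, choose $d$ with $\nabla g_i(\hat x)^\top d=-2$ for $i\in\mathcal A(\hat x)$. For $x\in X$ near $\hat x$, small $t\ge0$, and small $e\in\mathbb R^n$, these constraints satisfy
$$g_i(x+td+e)\le\sqrt{h(x)}-t+K_0\|e\|,$$
where $K_0$ is a Lipschitz constant. The other constraints remain negative. Take $t=\sqrt{h(x)}+K_0\sqrt n\,\delta$ and let $e$ round $x+td$ to $M$. This proves (3) near $\hat x$. Finitely many such neighborhoods cover $\Upsilon$. On the rest of $X$, $h$ is bounded away from zero, so (3) holds after increasing $K$.

Let $\delta$ be so small that $\xi(\delta)\le1/4$, and let $x\in L\setminus P$. By (3), and by (2) applied to the restoration point, there is $z\in L$ with
$$h(z)\le h(x)/4,\qquad F(z)\le F(x)+K'\big(\sqrt{h(x)}+\delta\big)\mathbf 1,$$
for a constant $K'$. After at most $N=O(1+|\log\eta(\delta)|)$ repetitions, we reach $x'\in P$ with
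$$F(x')\le F(x)+K'\big(2\sqrt{h(x)}+N\delta\big)\mathbf 1.$$
Note that $N\delta\to0$. For $x\in P$, set $x'=x$.

Thus $P_j\ne\emptyset$ for large $j$. Limit points of sequences in $P_j$ belong to the compact set $\mathcal L\cap\Upsilon$, which proves the first and last claims. Finally, let $F(x)\in\mathcal F$ with $x\in\mathcal L\cap\Upsilon$, and take $x_j\in L_j$ converging to $x$. Every limit point of $F(x_j')$ belongs to $F(\mathcal L\cap\Upsilon)$ and is at most $F(x)$. By minimality, it equals $F(x)$. ∎

**Definition 3.3.** Let $Y$ be $\Upsilon$ or $X$, where in the second case only the bounds count as constraints. A point $x\in Y$ is a *KKT point* of a function $\phi$ on $Y$ if
$$\nabla\phi(x)+\sum_{i\in\mathcal A(x)}\lambda_i\nabla g_i(x)=0$$
for some $\lambda\ge0$. Its *reduced Hessian* is the form $\nabla^2\phi(x)+\sum\lambda_i\nabla^2g_i(x)$, restricted to the orthogonal complement of the active gradients. The point is *nondegenerate* if $\phi$ is $C^2$ near it, all these $\lambda_i$ are positive, and the reduced Hessian is nonsingular. A *Pareto-KKT point* is a KKT point of $w^\top F$ on $\Upsilon$, for some $w\ge0$ with $\mathbf 1^\top w=1$.

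A form on the zero space is regarded as positive definite. A nondegenerate KKT point with positive definite reduced Hessian is a strict local minimizer [16, Theorem 12.6].

The algorithm uses no scalarization, but the analysis will. For $r\in\mathbb R^m$ and $\varepsilon,s>0$, define
$$\phi_{r,\varepsilon}(x)=\varepsilon\log\sum_{i=1}^m e^{(f_i(x)-r_i)/\varepsilon},\qquad \psi_{r,\varepsilon,s}(x)=\phi_{r,\varepsilon}(x)+\frac{h(x)}{2s}.\tag{4}$$
We omit the parameters when they are fixed. The function $\psi$ is strictly increasing in each component of $\bar F$, and
$$\max_i(f_i-r_i)\le\phi\le\max_i(f_i-r_i)+\varepsilon\log m.\tag{5}$$
The gradient of $\psi$ is Lipschitz continuous on $X$ and equals
$$\nabla\psi=\sum_{i=1}^m\omega_i\nabla f_i+\sum_{i=1}^p\mu_i\nabla c_i,\qquad \omega_i=e^{(f_i-r_i-\phi)/\varepsilon},\quad\mu_i=\frac{\max\{0,c_i\}}s,\tag{6}$$
where $\mathbf 1^\top\omega=1$. On the open set $U$ where no $c_i$ vanishes, $\psi$ is $C^2$ and
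$$\begin{aligned}d^\top\nabla^2\psi\,d={}&d^\top\Big(\sum\omega_i\nabla^2f_i+\sum\mu_i\nabla^2c_i\Big)d\\&+\frac1\varepsilon\sum_{i<l}\omega_i\omega_l\big((\nabla f_i-\nabla f_l)^\top d\big)^2+\frac1s\sum_{c_i>0}(\nabla c_i^\top d)^2.\end{aligned}\tag{7}$$

The oscillation of $\phi$ on $X$ is at most $\Delta=\max_{x,y\in X}\|F(x)-F(y)\|_\infty$. Since $\mathcal L\cap\Upsilon\neq\emptyset$, every minimizer $x$ of $\psi$ on $\mathcal L$ satisfies
$$\phi(x)\le\min_{\mathcal L\cap\Upsilon}\phi,\qquad h(x)\le2s\Delta.\tag{8}$$
From now on, $s$ always satisfies $2s\Delta<h_{\max}$. Let $\mathcal M(\psi)$ be the set of minimizers of $\psi$ on $\mathcal L$ that are KKT points of $\psi$ on $X$.

**Proposition 3.4.** *Let $x_j\in L_j$ satisfy $\psi(x_j)\le\min_{L_j}\psi+O(\delta_j^2)$. There is $K$ such that, for large $j$,*
$$\nabla\psi(x_j)^\top d\ge-K\delta_j\quad\text{whenever } d\in D\text{ and } x_j+\delta_jd\in X.\tag{9}$$
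*All limit points of $\{x_j\}$ belong to $\mathcal M(\psi)$. In particular, $\mathcal M(\psi)\ne\emptyset$.*

*Proof.* Since $\min_{L_j}\psi\to\min_{\mathcal L}\psi$, the limit points minimize $\psi$ on $\mathcal L$. By (8), $\limsup h(x_j)<h_{\max}$. Hence, for large $j$, poll points in $X$ belong to $\bar X$, and (2) gives
$$\psi(x_j+\delta_jd)\ge\min_{L_j}\psi\ge\psi(x_j)-O(\delta_j^2).$$
The Lipschitz continuity of $\nabla\psi$ yields (9), whose limit is the KKT condition on a box. ∎

**Proposition 3.5.** *Let $x_j\in\mathcal M(\psi_{r_j,\varepsilon_j,s_j})$, with $s_j\to0$. Let $\omega^j$ and $\mu^j$ be given by (6) at $x_j$, and complete $\mu^j$ with the multipliers of the bounds. Along a subsequence, $(x_j,\omega^j,\mu^j)\to(\bar x,w,\lambda)$, where $\bar x\in\mathcal L\cap\Upsilon$ is a KKT point of $w^\top F$ on $\Upsilon$ with multipliers $\lambda$.*

*Proof.* Compactness and (8) provide $\bar x$ and $w$. For large $j$, $\mu^j$ is nonnegative and vanishes outside $\mathcal A(\bar x)$. Moreover, $J(x_j)^\top\omega^j+\sum\mu_i^j\nabla g_i(x_j)=0$. The convergence of $\mu^j$ follows from linear independence. ∎

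### 3.2 The list at the scale of the mesh

The next proposition is the core of the analysis. It describes a list that has been magnified around a minimizer, when only points differing by an element of a group $\Lambda$ can dominate each other.

**Proposition 3.6.** *Let $Q(u)=b^\top u+\frac12u^\top Hu$, where $H\in\mathbb R^{\nu\times\nu}$ is symmetric and nonsingular, with $\kappa=\|H\|\|H^{-1}\|$. Let $\Lambda$ be a subgroup of $\mathbb Z^\nu$, and let $S\subseteq\mathbb Z^\nu$ contain $0$. Assume that $Q\ge0$ on $S$ and that, for every $u\in S$ and $d\in\{\pm e_1,\dots,\pm e_\nu\}$,*
$$\exists u'\in S\cap(u+d+\Lambda):\quad Q(u')\le Q(u+d).\tag{10}$$
*If $H$ is not positive definite, then:*

*(i) $\Lambda$ contains a nonzero vector of norm at most $8\nu^{3/2}\kappa^2$;*

*(ii) $\Lambda$ has rank at least two.*

*Proof.* Scale $Q$ so that $\|H\|=1$. For $u\in S$, (10) gives $Q(u\pm e_i)\ge0$, so $|\partial_iQ(u)|\le Q(u)+1/2$. Applying this at $0$ and at $u$, we obtain
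$$\|b\|\le\sqrt\nu/2,\qquad \|u\|\le\sqrt\nu\,\kappa\,(Q(u)+1)\quad\text{for }u\in S.\tag{11}$$

(i) Choose a unit vector $z$ with $Hz=-\vartheta z$, $\vartheta\ge1/\kappa$, and $b^\top z\le0$. Put $t=2\sqrt{\nu\kappa}$ and round $tz$ to an integer vector $u^*$, with an error of norm at most $\sqrt\nu/2$. Then
$$Q(u^*)\le\frac\nu4-\frac{\vartheta t(t-\sqrt\nu)}2+\frac\nu8\le\frac{3\nu}8-\nu<0,$$
so $u^*\notin S$. Follow a shortest lattice path from $0$ to $u^*$, and let $y$ be its first point outside $S$. We have $\|y\|\le\|u^*\|\le\frac52\sqrt{\nu\kappa}$, and therefore $Q(y)\le\frac92\nu\kappa$.

By (10), there is $u'\in S\cap(y+\Lambda)$ with $Q(u')\le Q(y)$. By (11), $\|u'\|\le\frac{11}2\nu^{3/2}\kappa^2$. The vector $u'-y$ is the one required.

(ii) By (i), it suffices to exclude $\Lambda=\mathbb Zv$ with $v\ne0$. Below, $d$ denotes a signed coordinate vector. By (10), $S$ meets every coset of $\Lambda$. By (11), $Q$ attains its minimum on each intersection. Choose a minimizer $\zeta(u)$ in $S\cap(u+\Lambda)$ that depends only on the coset. Then
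$$Q(\zeta(u+d))\le Q(\zeta(u)+d),\qquad u\in\mathbb Z^\nu.\tag{12}$$
Define
$$\gamma(u)=u^\top Hv,\qquad \beta=\gamma(v),\qquad\chi(u)=b^\top v+\gamma(u).$$
The linear function $\gamma$ is not identically zero, and $Q(u+tv)=Q(u)+t\chi(u)+\beta t^2/2$.

*Case $\beta=0$.* Here $\chi$ is constant on cosets. By translating far enough, we find a lattice path from some $u$ to $u+v$ along which $\chi>0$. For consecutive points $y$ and $y+d$, write $\zeta(y+d)=\zeta(y)+d+tv$. Inequality (12) gives $t\chi(y+d)\le0$. Applied to $y+d$ and $-d$, it gives $t\chi(y)\ge0$. Hence $t=0$ at every step, so $\zeta(u+v)=\zeta(u)+v$. This contradicts $\zeta(u+v)=\zeta(u)$.

*Case $\beta\ne0$.* Two points $y,y'$ of the same coset satisfy
$$Q(y')-Q(y)=\frac{\chi(y')^2-\chi(y)^2}{2\beta}.\tag{13}$$
With $\hat\chi=\chi\circ\zeta$, inequality (12) becomes
$$\operatorname{sgn}(\beta)\,|\hat\chi(u+d)|\le\operatorname{sgn}(\beta)\,|\hat\chi(u)+\gamma(d)|.\tag{14}$$

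The function $|\hat\chi|$ is unbounded. If $\beta<0$, then (14) shows that every point has a neighbor where it is larger by at least $\max_d|\gamma(d)|$. If $\beta>0$, then (13) and $Q(\zeta(u))\ge0$ give $Q(u)\ge-\hat\chi(u)^2/(2\beta)$, while $Q$ is unbounded below on $\mathbb Z^\nu$.

Using (14) in both directions of an edge shows that $|\hat\chi|$ changes by at most $|\gamma(d)|$ along it. We can thus choose $u$ such that $|\hat\chi|>\max_d|\gamma(d)|$ at all lattice points within $\ell_1$-distance $\|v\|_1$ of $u$. On this set, define $\pi=\operatorname{sgn}(\beta)|\hat\chi|$ and $\sigma=\operatorname{sgn}(\beta\hat\chi)$. For an edge from $y$ to $y+d$ in this set, the two directions of (14) read
$$\sigma(y+d)\gamma(d)\le\pi(y+d)-\pi(y)\le\sigma(y)\gamma(d).$$
Consequently, a step with $\gamma(d)=0$ preserves $\pi$. A step with $\sigma(y)\gamma(d)<0$ preserves $\sigma$ and changes $\pi$ by exactly $\sigma(y)\gamma(d)$.

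Write $v=v'-v''+v^0$, using $\|v\|_1$ signed coordinate vectors in total, where $v'$ and $v''$ are sums of vectors $d$ with $\sigma(u)\gamma(d)<0$, and $v^0$ is a sum of vectors with $\gamma(d)=0$. Walking from $u$ along $v'$ and then $v^0$, and separately along $v''$, gives
$$\pi(u+v'+v^0)=\pi(u)+\sigma(u)\gamma(v'),\qquad\pi(u+v'')=\pi(u)+\sigma(u)\gamma(v'').$$
The endpoints differ by $v$, so the two values are equal. Hence $\beta=\gamma(v')-\gamma(v'')=0$, a contradiction. ∎

The relevant group for Algorithm 1 is the following one.

**Definition 3.7.** The *resonances* at $x\in X$ are the elements of
$$\Lambda(x)=\{v\in\mathbb Z^n:\ v_i=0\text{ for }i\notin I(x),\ J(x)v=0\}.$$

**Theorem 3.8.** *Assume that $\mathcal M(\psi)=\{\bar x\}$ and that $\bar x$ is a nondegenerate KKT point of $\psi$ on $X$, with reduced Hessian $H$. If $H$ is not positive definite, then $\Lambda(\bar x)$ has rank at least two and contains a nonzero vector of norm at most $8n^{3/2}\|H\|^2\|H^{-1}\|^2$.*

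*Proof.* Set $I=I(\bar x)$ and regard $\mathbb Z^I$ as a subset of $\mathbb Z^n$. Let $z_j$ minimize $\psi$ on $L_j$.

We first locate any sequence $x_j\in L_j$ with $\psi(x_j)\le\psi(z_j)+O(\delta_j^2)$. By Proposition 3.4, $x_j\to\bar x$ and $\nabla_I\psi(x_j)=O(\delta_j)$. For $i\notin I$, let $d=\pm e_i$ point towards the active bound. Nondegeneracy gives $\nabla\psi(\bar x)^\top d<0$, so (9) forces $x_j+\delta_jd\notin X$ for large $j$.

The same statements hold for $z_j$. Both points belong to the same mesh, so their coordinates outside $I$ coincide. Therefore
$$O(\delta_j)=\nabla_I\psi(x_j)-\nabla_I\psi(z_j)=(H+o(1))(x_j-z_j)_I.$$
Since $H$ is nonsingular, $(x_j-z_j)/\delta_j$ is eventually a bounded sequence in $\mathbb Z^I$.

Now let $S_j=\{u\in\mathbb Z^I:z_j+\delta_ju\in L_j\}$. By a diagonal argument, we may assume that $\nabla_I\psi(z_j)/\delta_j\to b$ and that the indicator functions of $S_j$ converge pointwise to that of a set $S$. For each fixed $u$,
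$$\frac{\psi(z_j+\delta_ju)-\psi(z_j)}{\delta_j^2}\to Q(u)=b^\top u+\tfrac12u^\top Hu.$$
Thus $0\in S$ and $Q\ge0$ on $S$.

Let $u\in S$ and $d=\pm e_i$, with $i\in I$. By (8), the poll point $y_j=z_j+\delta_j(u+d)$ belongs to $\bar X$ for large $j$. By (2), there is $x_j\in L_j$ with $\bar F(x_j)\le\bar F(y_j)$. Then $\psi(x_j)\le\psi(y_j)\le\psi(z_j)+O(\delta_j^2)$. By the first part of the proof, $x_j=z_j+\delta_ju'$ for a fixed $u'\in\mathbb Z^I$ and infinitely many $j$. It follows that $u'\in S$ and $Q(u')\le Q(u+d)$.

Put $v=u'-u-d$. Dividing $\bar F(x_j)-\bar F(y_j)\le0$ by $\delta_j$ and taking limits gives $J(\bar x)v\le0$ and $\nabla h(\bar x)^\top v\le0$. On the other hand,
$$0=\nabla\psi(\bar x)^\top v=\sum_i\omega_i(\bar x)\nabla f_i(\bar x)^\top v+\frac1{2s}\nabla h(\bar x)^\top v.$$
All the coefficients are positive, so every term vanishes and $v\in\Lambda(\bar x)$. This proves (10), and Proposition 3.6 applies. ∎

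The norm bound shows that the conclusion is robust. For a given condition number, it is enough to exclude finitely many integer relations.

### 3.3 Saddle avoidance and local efficiency

We begin with a fixed problem and a fixed saddle point.

**Definition 3.9.** A Pareto-KKT point $\bar x$, with weights $w$, multipliers $\lambda$, and active set $\mathcal A$, is a *regular saddle* if:

1. all the $w_i$ and all the $\lambda_i$, $i\in\mathcal A$, are positive;
2. the gradients of the objectives and of the active constraints span a space of dimension $m+|\mathcal A|-1$;
3. on the orthogonal complement $T$ of this space, the form $W=\sum w_i\nabla^2f_i(\bar x)+\sum\lambda_i\nabla^2g_i(\bar x)$ is nonsingular and has a negative eigenvalue.

We say that $\bar x$ *traps* a limit list $\mathcal L$ if $F(\bar x)\in\mathcal F$ and $\mathcal L$ contains no Pareto-KKT point, other than possibly $\bar x$, with the value $F(\bar x)$.

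The last condition discards the case where a different critical point accounts for the same point of the front.

**Theorem 3.10.** *Let the $f_i$ and $c_i$ be real analytic near a regular saddle $\bar x$. If $\bar x$ traps a limit list, then there are linearly independent $v^1,v^2\in\Lambda(\bar x)$ such that*
$$J(x)v^1=J(x)v^2=0$$
*at every Pareto-KKT point $x$ in a neighborhood of $\bar x$.*

*Proof.* Consider the following system in the unknowns $(x,\omega,\mu,\tau)$, with parameters $(r,\varepsilon)$:
$$\begin{gathered}J(x)^\top\omega+\sum_{i\in\mathcal A}\mu_i\nabla g_i(x)=0,\qquad\mathbf 1^\top\omega=1,\\ f_i(x)-r_i-\tau=\varepsilon\log\omega_i\quad(i=1,\dots,m),\\ g_i(x)=\varepsilon\mu_i\quad(i\in\mathcal A,\ i\le p),\qquad g_i(x)=0\quad(i\in\mathcal A,\ i>p).\end{gathered}\tag{15}$$
For $(r,\varepsilon)=(F(\bar x),0)$, it is solved by $(\bar x,w,\lambda,0)$. Let $N$ be the Jacobian of the active constraints at $\bar x$. A vector $(d,\dot\omega,\dot\mu,\dot\tau)$ in the kernel of the Jacobian of (15) satisfies
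$$Wd+J(\bar x)^\top\dot\omega+N^\top\dot\mu=0,\quad\mathbf 1^\top\dot\omega=0,\quad J(\bar x)d=\dot\tau\mathbf 1,\quad Nd=0.$$
Then $\dot\tau=w^\top J(\bar x)d=-\lambda^\top Nd=0$. Thus $d\in T$ and $Wd\perp T$, which gives $d=0$. By the second condition in Definition 3.9, $(\dot\omega,\dot\mu)$ is a multiple of $(w,\lambda)$, and $\mathbf 1^\top\dot\omega=0$ makes it zero. The implicit function theorem provides a locally unique solution of (15), analytic on a ball $B$ centered at $(F(\bar x),0)$. Denote its first block by $x(r,\varepsilon)$.

Let $(r,\varepsilon)\to(F(\bar x),0)$, with $\varepsilon>0$, and take any $x\in\mathcal M(\psi_{r,\varepsilon,\varepsilon})$. By Proposition 3.5, (5), and (8), each limit of such points is a Pareto-KKT point in $\mathcal L$ whose value is at most $F(\bar x)$. Since $\bar x$ traps $\mathcal L$, this limit is $\bar x$. The pair $(w,\lambda)$ is unique, so the associated $(\omega,\mu)$ converges to it. Also, $\tau=\phi(x)\to0$ by (5).

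Since $\lambda>0$, eventually $c_i(x)>0$ for the indices $i\le p$ in $\mathcal A$, the bounds in $\mathcal A$ are active with positive multipliers, and all other constraints are strictly satisfied. By (6), $(x,\omega,\mu,\tau)$ solves (15). After shrinking $B$, we conclude that
$$\mathcal M(\psi_{r,\varepsilon,\varepsilon})=\{x(r,\varepsilon)\}\subset U,\qquad I(x(r,\varepsilon))=I(\bar x)=:I$$
for all $(r,\varepsilon)\in B$ with $\varepsilon>0$. We may also assume that the Jacobian of (15) is nonsingular at these solutions.

The reduced Hessian $H$ of $\psi$ at $x(r,\varepsilon)$ is nonsingular. To see this, let $z$ vary near $x(r,\varepsilon)$ in the same face of $X$. Define $\tau=\phi(z)$, define $\omega$ and $\mu$ by (6), and choose the multipliers of the bounds to cancel the components of $\nabla\psi(z)$ outside $I$. The only residual in (15) is then $\nabla_I\psi(z)$. Differentiating along $d\in\ker H$ produces a vector in the kernel of the Jacobian of (15) with first block $d$. Hence $d=0$.

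Moreover, $H$ is not positive definite when $B$ is small. The vectors $\nabla f_i-\nabla f_1$, $i\ge2$, and $\nabla g_i$, $i\in\mathcal A$, are linearly independent at $\bar x$, and their orthogonal complement is $T$. Take $d\in T$ with $d^\top Wd<0$, and project it onto the orthogonal complement of these vectors at $x(r,\varepsilon)$. The projection is supported on $I$, tends to $d$, and annihilates the last two terms of (7). It is therefore a direction of negative curvature.

By Theorem 3.8, each $(r,\varepsilon)\in B$ with $\varepsilon>0$ admits independent $v^1,v^2\in\mathbb Z^I$ in the kernel of $J(x(r,\varepsilon))$. There are countably many pairs, so one pair serves on a set of positive measure. By analyticity, it serves on all of $B$.

Finally, linear independence and the uniqueness of $(w,\lambda)$ imply that a Pareto-KKT point $x$ near $\bar x$ has weights and multipliers near $(w,\lambda)$. Its active set is then $\mathcal A$, and it solves (15) with $r=F(x)$ and $\varepsilon=\tau=0$. Thus $x=x(F(x),0)$, which completes the proof. ∎

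If some constraint is active at a regular saddle, then $J(\bar x)$ has rank $m$. For $n\le m+1$, no such saddle of an analytic problem can be a trap. In higher dimensions, a generic choice of units removes all resonances except those that come from vanishing partial derivatives.

**Corollary 3.11.** *Let the data be analytic. For almost every positive diagonal matrix $\Sigma$, Algorithm 1, applied in the variables $\Sigma^{-1}x$, has the following property. If a regular saddle traps a limit list, then two columns of $J$ vanish at all Pareto-KKT points near it.*

*Proof.* For each ball $B\subset\mathbb R^n$ with rational center and radius, let $V_B$ be the intersection of the kernels of $J(x)$ over the Pareto-KKT points $x\in B$. For $v\in\mathbb Z^n$, the condition $\Sigma v\in V_B$ confines $\Sigma$ to a proper subspace of the diagonal matrices, unless $e_i\in V_B$ whenever $v_i\ne0$. Discard these countably many proper subspaces. At a trap, Theorem 3.10 gives independent $v^1,v^2$ with $\Sigma v^1,\Sigma v^2\in V_B$, for some $B$ containing the saddle. Their supports contain at least two indices. ∎

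To dispense with analyticity and with any assumption on the limit points, we use generic nondegeneracy. The next proposition is classical in substance [19], and we include its short proof.

**Proposition 3.12.** *Let $Y$ be $\Upsilon$ or $X$, and let $\phi$ be $C^2$ on an open set $O$. For almost every $a\in\mathbb R^n$, the KKT points of $\phi(x)+a^\top x$ on $Y$ that belong to $O$ are nondegenerate and have pairwise distinct values.*

*Proof.* For each active set $\mathcal A$, the set $Y_{\mathcal A}=\{x\in O\cap Y:\mathcal A(x)=\mathcal A\}$ is empty or a manifold of dimension $n-|\mathcal A|$. Consider the $C^1$ map
$$Y_{\mathcal A}\times\mathbb R^{\mathcal A}\to\mathbb R^n,\qquad(x,\lambda)\mapsto-\nabla\phi(x)-\sum\lambda_i\nabla g_i(x).$$
Its derivative is singular exactly when the reduced Hessian is singular. Its critical values form a null set, by Sard's theorem, and so do the images of the sets $\{\lambda_i=0\}$. This proves nondegeneracy.

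The regular points of these maps are covered by countably many $C^1$ local inverses $a\mapsto(x(a),\lambda(a))$. On each one, the value $\phi(x(a))+a^\top x(a)$ has gradient $x(a)$. Hence the vectors $a$ for which two inverses give different points with equal values form a hypersurface, which is null. ∎

**Theorem 3.13.** *For almost every $A\in\mathbb R^{m\times n}$, Problem (1) with objective $F_A(x)=F(x)+Ax$ has the following property. For every limit list $\mathcal L$, the limit front has a dense subset consisting of values of strict local efficient points that belong to $\mathcal L$.*

*Proof.* Define $\phi$, $\psi$, and $\Lambda$ from $F_A$. We claim that, for almost every $A$ and all rational $r,\varepsilon,s$:

(a) the KKT points of $\phi$ on $\Upsilon$ are nondegenerate;

(b) the KKT points of $\psi$ on $X$ that belong to $U$ are nondegenerate and have distinct values;

(c) $\Lambda(x)=\{0\}$ at every KKT point $x$ of $\psi$ on $X$.

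The set of matrices for which this fails is a countable union of projections of sets defined by finitely many continuous equations and inequalities. It is therefore $\sigma$-compact, and Fubini's theorem applies. Write the rows of $A$ as $(a+b_i)^\top$, with $b_1=0$. For fixed $b_2,\dots,b_m$, the parameter $a$ only adds $a^\top x$ to both functions in (4). Thus Proposition 3.12 gives (a) and (b).

For (c), fix a relatively open face of $X$, with free variables $I$, and a nonzero $v\in\mathbb Z^I$. The points of this face at which $v$ is a resonance belong to the level set
$$Z=\{x:(\nabla f_1(x)-\nabla f_2(x))^\top v=b_2^\top v\}.$$
Only countably many level sets of a function can have positive measure. Hence, for almost every $b_2$, the set $Z$ is null in the face. A KKT point in the face satisfies $a_I=-\nabla_I\psi^0(x)$, where $\psi^0$ corresponds to $a=0$. The Lipschitz map $\nabla_I\psi^0$ sends $Z$ to a null subset of $\mathbb R^I$. Taking a countable union proves (c).

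Fix such an $A$, write $F$ for $F_A$, and let $\mathcal L$ be any limit list. Fix rational $r$ and $\varepsilon$, and take rational $s_j\downarrow0$. Choose $x_j\in\mathcal M(\psi_{r,\varepsilon,s_j})$, outside $U$ whenever possible. By Proposition 3.5 and (6), a subsequence converges to a KKT point $\bar x$ of $\phi$ on $\Upsilon$, with multipliers $\lambda=\lim\mu^j$. By (8), $\bar x$ minimizes $\phi$ on $\mathcal L\cap\Upsilon$.

By (a), the active multipliers are positive, so $x_j\in U$ for large $j$. The choice of $x_j$ then shows that $\mathcal M(\psi_{r,\varepsilon,s_j})\subset U$. By (b), this set is $\{x_j\}$, and $x_j$ is nondegenerate. Theorem 3.8 and (c) show that the reduced Hessian of $\psi_{r,\varepsilon,s_j}$ at $x_j$ is positive definite.

Let $d$ be orthogonal to the active gradients at $\bar x$. Let $d_j$ be its projection onto the orthogonal complement of $\nabla g_i(x_j)$, $i\in\mathcal A(\bar x)$. Then $d_j\to d$ and, for large $j$, $d_j$ is supported on $I(x_j)$ and annihilates the last term of (7). Consequently,
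$$d_j^\top\Big(\nabla^2\phi(x_j)+\sum_{i\le p}\mu_i^j\nabla^2c_i(x_j)\Big)d_j\ge0.$$
In the limit, the reduced Hessian of $\phi$ at $\bar x$ is positive semidefinite. By (a), it is positive definite, so $\bar x$ is a strict local minimizer of $\phi$ on $\Upsilon$. Since $\phi$ is strictly increasing in each objective, $\bar x$ is a strict local efficient point and $F(\bar x)\in\mathcal F$.

Finally, let $y\in\mathcal F$. By (5), the point just constructed satisfies
$$\max_i(f_i(\bar x)-r_i)\le\max_i(y_i-r_i)+\varepsilon\log m.$$
Let $r\to y$ and $\varepsilon\downarrow0$ through rational values. Every limit point of $F(\bar x)$ belongs to $F(\mathcal L\cap\Upsilon)$ and is at most $y$. It therefore equals $y$. ∎

Since the exceptional set is independent of the runs, the result can be stated uniformly for finite outputs.

**Corollary 3.14.** *Let $A$ be as in Theorem 3.13, and let $\epsilon>0$. There is $\bar\delta>0$ such that every run with $\delta\le\bar\delta$ returns $P\ne\emptyset$ and, for each $x\in P$, some strict local efficient point $x^*$ satisfies*
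$$F_A(x^*)\le F_A(x)+\epsilon\mathbf 1,\qquad\operatorname{dist}(F_A(x^*),F_A(P))\le\epsilon,\qquad\operatorname{dist}(x^*,L)\le\epsilon.$$

*Proof.* Nonemptiness was shown in the proof of Proposition 3.2. Suppose that the second claim fails at $x_j\in P_j$, with $\delta_j\to0$. Pass to a subsequence along which the lists and the points $x_j$ converge. By Proposition 3.2, $\lim F_A(x_j)\ge y$ for some $y\in\mathcal F$. Theorem 3.13 gives a strict local efficient point $x^*\in\mathcal L$, with $F_A(x^*)\in\mathcal F$ within $\epsilon/2$ of $y$. By Proposition 3.2, the three inequalities hold for large $j$, a contradiction. ∎

## 4 Examples

One family of problems shows that the arithmetic condition and the mesh are both needed. For $\theta\in[0,2]^2$, set
$$q(x)=x_1^2+x_2^2+3x_1x_2,\qquad\ell(x)=\theta_1x_1+\theta_2x_2+x_3,$$
and consider
$$f_1=q+(\ell-1)^2-x_4,\qquad f_2=q+(\ell+1)^2-x_4,\qquad c_1=x_4,$$
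on $X=[-1,1]^2\times[-6,6]\times[-1,1]$. Assumption 2.1 holds.

For $|t|<1$, the point $\bar x^t=(0,0,t,0)$ is a regular saddle, with $w=\frac12(1+t,1-t)$ and $\lambda=1$. Indeed, $T=\{d:\ell(d)=d_4=0\}$, and on $T$ we have $d^\top Wd=2q(d)$, a nonsingular indefinite form.

No other Pareto-KKT point $x$ has the same value. Equality of values gives $\ell(x)=t$ and $q(x)=x_4$. Stationarity in $x_4$ gives $x_4=0$. Since $|x_3|\le5$, stationarity in $x_3$ removes the terms in $\ell$ from the KKT conditions. Thus $(x_1,x_2)$ is a KKT point of $q$ on $[-1,1]^2$. The numbers $x_1\partial_1q$ and $x_2\partial_2q$ are then nonpositive and have sum $2q=0$. Both vanish, which gives $\nabla q=0$ and $x_1=x_2=0$.

Let $\Pi=\{x\in X:x_1=x_2=0,\ |x_3|\le3\}$. No point of $\Pi$ is locally efficient, since a small step along $(1,-1,\theta_2-\theta_1,0)$ decreases both objectives and preserves $c_1$.

### 4.1 One irrational coefficient

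We have $\Lambda(\bar x^t)=\{v\in\mathbb Z^4:\ell(v)=v_4=0\}$, which has rank two only when $\theta\in\mathbb Q^2$. If either coefficient is irrational, Theorem 3.10 shows that no limit front contains any value $F(\bar x^t)$, even if all runs start at $\bar x^t$.

This behavior is due to the list. The weighted sum $w^\top F$ equals $q+(\ell-t)^2-x_4$ plus a constant, so every feasible coordinate step from $\bar x^t$ increases it. Likewise, single-objective coordinate search on any linear perturbation of $q(x_1,x_2)$ never moves when started at the saddle. Theorem 3.13 is therefore false for $m=1$.

### 4.2 Two resonances

Take $\theta=(1,1)$ and $x_0=0$. Use no search step and always select a point with the largest step size, so that $M_k=\alpha_k\mathbb Z^4$. By induction, all list points belong to $\Pi$:

- restoration changes only $x_4$;
- for $i=1,2$, the poll point $x_k\pm\alpha_ke_i$ is dominated by the poll point $x_k\pm\alpha_ke_3$;
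- a poll point with $|x_3|>3$ is dominated by its poll center.

The origin never leaves the list, because it is the only minimizer of $f_1+f_2$ on $\Pi\cap\Upsilon$. Thus it traps every limit list of these runs, and these lists contain no locally efficient point.

Here $\Lambda(0)$ has rank two and $n=m+2$. Hence both the rank in Theorem 3.10 and the dimension bound stated after it are sharp, and Theorem 3.13 cannot hold for every $A$.

### 4.3 Sufficient decrease

The second globalization strategy in [18] uses no mesh. It rejects $y$ when $\bar F(z)-\rho(\alpha_k)\mathbf 1\le\bar F(y)$ for some list point $z$, where $\rho$ is a forcing function. Take any $\theta$, start at the origin, and let the search step try the points $x_k\pm\alpha_k\theta_ie_3$, $i=1,2$.

The list again remains in $\Pi$. The search points belong to $\bar X$, and polling takes place only if all of them are rejected. In that case, the poll points $x_k\pm\alpha_ke_i$, $i=1,2$, are also rejected, since they have the same violation and larger objective values. As before, restoration changes only $x_4$, and trial points with $|x_3|>3$ are dominated by $x_k$.

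The method is thus confined to $\Pi$ even when $1,\theta_1,\theta_2$ are rationally independent. The two globalization strategies differ at second order.

## 5 Conclusions

In this paper, we analyzed the limits of the lists generated by DMS-FILTER-IR with the $2n$ coordinate directions. For generic smooth problems, the limit front lies in the closure of the values of strict local efficient points. No dense directions, curvature estimates, or penalty parameters are needed by the algorithm. For a given analytic problem, a regular saddle can be a trap only in the presence of two persistent integer relations, and this number is sharp.

The results require all step sizes in the list to become small and all trial points to lie on one mesh. The implementation in [18] uses several starting points and a continuous solver for restoration, so its trial points would have to be placed on a common mesh for the theory to apply. We also make no claim about small budgets of function evaluations.

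Two questions remain open. The first is how many evaluations are needed to leave a saddle. The second is whether, generically, every point of the limit front, rather than a dense subset, is the value of a locally efficient point.
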